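# Isoperimetry for Euler Schemes: Each Step Halves the Exponent

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine the optimal isoperimetric exponent of the explicit Euler scheme for stochastic differential equations with a bounded, possibly degenerate, diffusion coefficient. If the coefficients have bounded first and second derivatives, a set of measure $u\le1/2$ under the law of the $n$th step has boundary measure at least $c\,u\,(\log 1/u)^{2^{-n}}$. The constant depends on the dimension but, on a bounded time interval, not on $n$ or on the step size. The law of the diffusion therefore satisfies Cheeger's inequality. With bounded first derivatives only, we obtain a dimension-free Latała–Oleszkiewicz inequality with exponent $2^{1-n}$. One smooth equation in the plane shows that both exponents are optimal for every $n\ge 2$. For another one, the law of the diffusion satisfies no such inequality with a positive exponent, hence no logarithmic Sobolev inequality. We deduce non-asymptotic confidence intervals for simulated quantiles.

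## 1 Isoperimetric and Beckner Inequalities

The error of a Monte Carlo estimate of a mean is controlled by concentration inequalities. To estimate a quantile one must also know that the simulated law has no bottleneck, and this is an isoperimetric property. We work with two scales of inequalities.

*Remark 1.* Test functions are bounded and Lipschitz, and $|\nabla f|(x):=\limsup_{y\to x}|f(y)-f(x)|/|y-x|$. For a Borel set $A\subset\mathbb R^d$ we set $A_\varepsilon:=\{x:\operatorname{dist}(x,A)<\varepsilon\}$ and $\mu^+(A):=\liminf_{\varepsilon\to0}\mu(A_\varepsilon\setminus A)/\varepsilon$.

**Definition 1 (Isoperimetric inequality).** *A probability measure $\mu$ satisfies the isoperimetric inequality with exponent $\alpha\ge0$ and constant $c>0$ if*
$$\mu^+(A)\ge c\,\mu(A)\Big(\log\frac1{\mu(A)}\Big)^{\alpha}\qquad\text{whenever }0<\mu(A)\le \tfrac12 .$$

The case $\alpha=0$ is Cheeger's inequality, which implies the Poincaré inequality. Gaussian measures have $\alpha=1/2$.

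**Definition 2 (Latała–Oleszkiewicz inequality).** *For $p\in[1,2)$, let $\beta_\mu(p)$ be the best constant in Beckner's inequality*
$$\|f\|_{L^2(\mu)}^2-\|f\|_{L^p(\mu)}^2\le\beta_\mu(p)\int|\nabla f|^2d\mu .$$
*The measure $\mu$ satisfies the Latała–Oleszkiewicz inequality with exponent $a\in[0,1]$ and constant $C$ if $\beta_\mu(p)\le C(2-p)^a$ for all $p$.*

Up to constants, $a=0$ is the Poincaré inequality and $a=1$ is the logarithmic Sobolev inequality [10].

Consider the equation
$$dX_t=b(X_t)\,dt+\sqrt2\,\sigma(X_t)\,dB_t \tag{1}$$
on $\mathbb R^d$. Its Euler scheme with step $\gamma\in(0,1]$ is
$$X^\gamma_{k+1}=F(X^\gamma_k,Y_{k+1}),\qquad F(x,y):=x+\gamma b(x)+\sqrt{2\gamma}\,\sigma(x)y,$$
where the $Y_k$ are independent standard Gaussian vectors. We denote by $K$ its kernel, and by $\mu_n$ the law of $X_n^\gamma$ for a deterministic starting point.

Malrieu and Talay [15] proved a Poincaré inequality for $\mu_n$ when the coefficients and their derivatives are bounded. Their logarithmic Sobolev inequalities concern constant $\sigma$, or one-dimensional schemes with compactly supported noise under a curvature condition. Gaussian deviation bounds were later obtained by Lemaire and Menozzi [12] in the elliptic case and by Frikha and Menozzi [9] without ellipticity. Transport inequalities are due to Djellout, Guillin and Wu [6] and to Fathi and Frikha [8].

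The same division appears for the diffusion. Cattiaux and Guillin [5, Theorem 1.8] prove the Poincaré inequality and Talagrand's inequality $T_2$ for general $\sigma$, and the logarithmic Sobolev inequality for $\sigma=I_d$. They also discuss local Beckner inequalities. For constant $\sigma$ much more is known, including Gaussian isoperimetry [1, 14] and time-uniform inequalities for non-convex drifts [13, 14].

We ask where $\mu_n$ lies between the Poincaré and the Gaussian inequalities when $\sigma$ is neither constant nor elliptic. To our knowledge this has not been considered. Since $\mu_n$ has Gaussian concentration, one might expect the Gaussian end. The answer is instead $\alpha=2^{-n}$ and $a=2^{1-n}$.

Let $\|\cdot\|$ be the Hilbert–Schmidt norm and let $L\geq1$. Our assumptions, for all $x,v\in\mathbb R^d$, are the following.

- **(A1)** $b$ and $\sigma$ are $\mathcal C^1$, with $|\sigma(x)v|\le L|v|$, $|Db(x)v|\le L|v|$ and $\|D\sigma(x)v\|\le L|v|$.
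- **(A2)** $b$ and $\sigma$ are $\mathcal C^2$, with $|D^2b(x)(v,v)|\le L|v|^2$ and $\|D^2\sigma(x)(v,v)\|\le L|v|^2$.

We work in one of two regimes.

- **(F)** Finite horizon: $n\gamma\le T$.
- **(D)** Dissipative: $n$ is arbitrary and, for some $\lambda>0$, one has $\gamma\le\lambda/L^2$ and
$$\langle v,Db(x)v\rangle+3\|D\sigma(x)v\|^2\le-\lambda|v|^2 .\tag{2}$$

Set $q:=1+9L^2\gamma$ in regime (F) and $q:=1-\lambda\gamma$ in regime (D). Under (A1),
$$|v+\gamma Db(x)v|^2+6\gamma\|D\sigma(x)v\|^2\le q|v|^2, \tag{3}$$
and $\gamma\sum_{k<n}q^k$ is bounded in terms of $L$ and of $T$ or $\lambda$.

The measure $K(x,\cdot)$ is the image of the standard Gaussian measure by an $L\sqrt{2\gamma}$-Lipschitz map. The Gaussian Poincaré, isoperimetric and logarithmic Sobolev inequalities (see [11]) show that it has Poincaré constant at most $2\gamma L^2$ and that, for $s\ge1$ and a universal $c_0>0$,
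$$c_0\sqrt s\,K(x,A)\le L\,K(x,\cdot)^+(A)\qquad\text{if }K(x,A)\le e^{-s},\tag{4}$$
$$K(g^2)(x)\le\frac{4L^2}{s}K(|\nabla g|^2)(x)\qquad\text{if }K(x,\{g\ne0\})\le e^{-s}.\tag{5}$$
For (5) we used Jensen's inequality in the form $\mathrm{Ent}_\nu(g^2)\ge\nu(g^2)\log(1/\nu(g\neq0))$.

## 2 Cheeger Inequalities For Multidimensional Euler Schemes

We first strengthen the Poincaré inequality of [15] to an $L^1$ inequality. The semigroup method would require the commutation $|\nabla K^nf|\le CK^n|\nabla f|$, which is not available because the derivative of the flow is unbounded.

**Theorem 1.** *Assume (A1), (A2), and (F) or (D). There is $c>0$, depending only on $d$, $L$, and $T$ or $\lambda$, such that $\mu_n^+(A)\ge c\,\mu_n(A)$ whenever $\mu_n(A)\le1/2$.*

We treat sets of measure $1/2$ with the rotation argument of Maurey and Pisier [16]. We then reduce to this case by stopping a martingale, in the spirit of the pathwise method of Eldan and Gross [7]. In this section constants have the dependence stated in Theorem 1.

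**Lemma 1.** *Under the assumptions of Theorem 1, let $\nu$ be the law of the scheme after $m\le n$ steps, started from $z+\Theta Y_0$. Here $Y_0$ is an independent standard Gaussian vector and the matrix $\Theta$ has operator norm at most $\sqrt2L$. If $\nu(A)=1/2$, then $\nu^+(A)\ge c$.*

*Proof.* Let $(Y_k')$ be an independent copy of $(Y_k)$, and set $Y_k(\theta):=Y_k\cos\theta+Y_k'\sin\theta$ for $\theta\in[0,\pi/2]$. For fixed $\theta$, the vectors $Y_k(\theta)$ and their derivatives $\dot Y_k(\theta)$ are independent and standard Gaussian. Let $Z_k(\theta)$ be the scheme driven by $(Y_k(\theta))_{k\ge0}$, and let $U_k$ and $V_k$ be its first two derivatives in $\theta$. Evaluating the coefficients at $Z_k(\theta)$ and writing $Y=Y_{k+1}(\theta)$, we have
$$U_{k+1}=U_k+\gamma Db\,U_k+\sqrt{2\gamma}\,\big[(D\sigma\,U_k)Y+\sigma\dot Y\big],$$
$$\begin{aligned}V_{k+1}={}&V_k+\gamma\big[Db\,V_k+D^2b(U_k,U_k)\big]\\&+\sqrt{2\gamma}\,\big[(D\sigma\,V_k+D^2\sigma(U_k,U_k)-\sigma)Y+2(D\sigma\,U_k)\dot Y\big].\end{aligned}$$

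A Gaussian vector $G$ with mean $w$ and covariance $\Sigma$ satisfies $\mathbb E|G|^4\le(|w|^2+3\operatorname{tr}\Sigma)^2$. Conditioning on the past and using (3), we get
$$(\mathbb E|U_{k+1}|^4)^{1/2}\le q\,(\mathbb E|U_k|^4)^{1/2}+6\gamma dL^2 .$$
Hence $\mathbb E|U_k|^4\le C$ for $k\le m$. Next, (3) and Young's inequality give, for any $\eta>0$,
$$\mathbb E|V_{k+1}|^2\le(1+\eta\gamma)\,q\,\mathbb E|V_k|^2+C_\eta\gamma\,(1+\mathbb E|U_k|^4).$$
Choose $\eta=1$ in regime (F) and $\eta=\lambda/2$ in regime (D). Then $\mathbb E|V_m|^2\le C$, uniformly in $\theta$. Consequently the maximal speed
$$W:=\sup_\theta|U_m(\theta)|\le|U_m(0)|+\int_0^{\pi/2}|V_m(\theta)|\,d\theta$$
satisfies $\mathbb P(W>M)\le1/8$ for a constant $M$.

Each $Z_m(\theta)$ has law $\nu$, and $Z_m(0)$ and $Z_m(\pi/2)$ are independent. Suppose that $Z_m(0)\in A$, $Z_m(\pi/2)\notin A_\varepsilon$ and $W\le M$. Then the curve $Z_m(\cdot)$ spends a time at least $\varepsilon/M$ in $A_\varepsilon\setminus A$. Taking expectations,
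$$\frac\pi2\,\nu(A_\varepsilon\setminus A)\ge\frac\varepsilon M\Big[\frac12\Big(\frac12-\nu(A_\varepsilon\setminus A)\Big)-\frac18\Big].$$
It follows that $\nu^+(A)\ge1/(4\pi M)$. ∎

*Proof (Theorem 1).* Take $Y_k=(B_{k\gamma}-B_{(k-1)\gamma})/\sqrt\gamma$, and let $(\mathcal F_t)$ be the Brownian filtration. The martingale $M_t:=\mathbb P(X_n^\gamma\in A\,|\,\mathcal F_t)$ has a continuous version. It starts from $\mu_n(A)\le1/2$ and ends in $\{0,1\}$ at time $n\gamma$. Let $\tau$ be its hitting time of $1/2$. On the complement of $\{\tau<n\gamma\}$ it ends at $0$, so optional stopping gives $\mathbb P(\tau<n\gamma)=2\mu_n(A)$.

Let $\nu_\tau$ be the conditional law of $X_n^\gamma$ given $\mathcal F_\tau$. On $\{k\gamma\le\tau<(k+1)\gamma\}$ with $k<n$, the strong Markov property shows that $X^\gamma_{k+1}$ is conditionally Gaussian, with covariance $2((k+1)\gamma-\tau)\,\sigma\sigma^*(X_k^\gamma)$. Thus $\nu_\tau$ is one of the measures of Lemma 1, and $\nu_\tau(A)=M_\tau=1/2$. Fatou's lemma gives
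$$\mu_n^+(A)\ge\mathbb E\big[\nu_\tau^+(A);\ \tau<n\gamma\big]\ge2c\,\mu_n(A).\qquad∎$$

**Corollary 1.** *Under (A1) and (A2), the law of the solution of (1) at time $t\le T$, started from any point, satisfies Cheeger's inequality with a constant depending only on $d$, $L$, $T$. If (2) holds, the constant can be chosen to depend only on $d$, $L$, $\lambda$. It is then valid for all $t$, for the invariant measure of (1), and for that of the scheme with $\gamma\le\lambda/L^2$.*

*Proof.* By the co-area inequality (see [3]) and mollification, Cheeger's inequality is equivalent, up to universal factors, to
$$c\iint|f(x)-f(y)|\,d\mu(x)\,d\mu(y)\le\int|\nabla f|\,d\mu\qquad\text{for all }f\in\mathcal C^1_b .$$
This form is stable under weak convergence, and the scheme converges in law to the diffusion. Under (2), synchronous coupling contracts in mean square, so both processes converge in law to their invariant measures. ∎

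## 3 The Exponent After $n$ Steps

For a fixed number of steps, small sets satisfy better inequalities.

**Theorem 2.** *Assume (A1), (A2), and (F) or (D). For every $n\ge1$, the measure $\mu_n$ satisfies the isoperimetric inequality with exponent $2^{-n}$ and a constant depending only on $d$, $L$, and $T$ or $\lambda$.*

**Theorem 3.** *Assume (A1), and (F) or (D). There is $C$, depending only on $L$ and on $T$ or $\lambda$, such that for every $n\ge1$,*
$$\beta_{\mu_n}(p)\le C\,(2-p)^{2^{1-n}},\qquad1\le p<2 .$$

### 3.1 The Effect Of One Step

For $r>0$ and $H\ge0$ we consider two properties of a probability measure $\mu$:

- $\mathbf I(r,H)$: $\ \mu(A)\le r\,\mu^+(A)$ whenever $\mu(A)<e^{-H}$.
- $\mathbf P(r,H)$: $\ \|f\|_{L^2(\mu)}\le r\,\|\nabla f\|_{L^2(\mu)}+e^{H/4}\|f\|_{L^1(\mu)}$ for all test functions $f$.

The second is a super-Poincaré inequality in the sense of Wang [18]. Both become weaker as $r$ or $H$ increases. A Dirac mass satisfies both with $H=0$ and any $r>0$.

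**Lemma 2.** *Assume (A1). There is $\kappa=\kappa(d,L)\ge1$ such that, if $\mu$ satisfies $\mathbf I(r,H)$ and $s\ge1$, then $\mu K$ satisfies*
$$\mathbf I\big(\kappa(r\sqrt s+1/\sqrt s),\ H+3s\big).$$
*The same holds for $\mathbf P$, with $\kappa=7L$.*

The two terms correspond to two ways of reaching a rare set. If the last increment is a deviation of probability less than $e^{-s}$, Gaussian isoperimetry gains a factor $\sqrt s$. Otherwise the rarity comes from $\mu$, and the last step stretches distances by a factor of order at most $\sqrt s$.

*Proof for $\mathbf I$.* Set $\nu:=\mu K$ and $\delta:=e^{-3s}$, and let $\nu(A)<e^{-H}\delta$. The ball $\mathcal B:=\{|y|\le\sqrt d+\sqrt{6s}\}$ has Gaussian measure at least $1-\delta$. For $y\in\mathcal B$, the map $F(\cdot,y)$ is $\Lambda$-Lipschitz with $\Lambda=C(d,L)\sqrt s$. Define
$$u(x):=K(x,A),\qquad v(x):=\mathbb P\big(Y\in\mathcal B,\ F(x,Y)\in A\big),$$
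so that $u-\delta\le v\le u$.

If $|x'-x|<\varepsilon/\Lambda$, then $v(x')\le v(x)+K(x,A_\varepsilon\setminus A)$. Set $D^t:=\{v>t\}$. Every $x\in(D^t)_{\varepsilon/\Lambda}\setminus D^t$ therefore satisfies $v(x)\le t<v(x)+K(x,A_\varepsilon\setminus A)$. By Fubini's theorem,
$$\int_\delta^1\mu\big((D^t)_{\varepsilon/\Lambda}\setminus D^t\big)\,dt\le\nu(A_\varepsilon\setminus A).$$
For $t\ge\delta$, Markov's inequality gives $\mu(D^t)<e^{-H}$. Property $\mathbf I(r,H)$ and Fatou's lemma then yield
$$\int(v-\delta)_+\,d\mu=\int_\delta^1\mu(D^t)\,dt\le r\Lambda\,\nu^+(A).$$

Where $u>4\delta$, we have $u\le2(v-\delta)$. Elsewhere $u\le 4\delta\le e^{-s}$, and (4) applies. Fatou's lemma also gives $\int K(x,\cdot)^+(A)\,d\mu(x)\le\nu^+(A)$. We conclude that
$$\nu(A)=\int u\,d\mu\le\Big(2r\Lambda+\frac{L}{c_0\sqrt s}\Big)\nu^+(A).\qquad∎$$

*Proof for $\mathbf P$.* We may assume $f\ge0$. Set $M:=e^{s/2}$, and let $\Xi$ be the set of random variables $\xi=\xi(Y)$ with $0\le\xi\le M$ and $\mathbb E\xi^2\le1$. Define
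$$u:=(Kf^2)^{1/2},\qquad w:=(K|\nabla f|^2)^{1/2},\qquad v(x):=\sup_{\xi\in\Xi}\mathbb E\big[\xi\,f(F(x,Y))\big].$$
Clearly $0\le v\le MKf$.

We first compare $u$ and $v$. Fix $x$ with $u(x)>0$ and set $g:=(f-Mu(x))_+$. The choice $\xi=\min(f(F(x,Y))/u(x),M)$ and the Cauchy–Schwarz inequality give
$$v(x)\ge u(x)-\frac{K(fg)(x)}{u(x)}\ge u(x)-(Kg^2)^{1/2}(x).$$
Since $K(x,\{g\neq0\})\le M^{-2}=e^{-s}$, inequality (5) yields
$$u\le v+2Ls^{-1/2}w .\tag{6}$$

We now bound the gradient of $v$. For a matrix with $\|\Theta\|\le1$ we have $\mathbb E\,e^{|\Theta Y|^2/4}\le\sqrt2$. Young's inequality $yz\le y\log y+e^z$ then shows that
$$\mathbb E[\xi^2|\Theta Y|^2]\le4(s+\sqrt2)\le10s\qquad\text{for }\xi\in\Xi.$$
By (A1), the $L^2$ norm of $\xi\,|F(x',Y)-F(x,Y)|$ is thus at most $7L\sqrt s\,|x'-x|$. The Cauchy–Schwarz inequality gives, with $0/0=0$,
$$\frac{|v(x')-v(x)|}{|x'-x|}\le7L\sqrt s\ \Big(\mathbb E\,\frac{|f(F(x',Y))-f(F(x,Y))|^2}{|F(x',Y)-F(x,Y)|^2}\Big)^{1/2}.$$
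The quotient under the expectation is bounded, so $v$ is Lipschitz. Letting $x'\to x$ and using the reverse Fatou lemma, we get $|\nabla v|\le7L\sqrt s\,w$.

Finally, take $L^2(\mu)$ norms in (6) and apply $\mathbf P(r,H)$ to $v$:
$$\|f\|_{L^2(\mu K)}\le\big(7L\sqrt s\,r+2L/\sqrt s\big)\|\nabla f\|_{L^2(\mu K)}+e^{H/4+s/2}\|f\|_{L^1(\mu K)}.\qquad∎$$

### 3.2 Iteration

The choice $s=1/r$ turns $r$ into $2\kappa\sqrt r$. This is the source of the halving.

**Lemma 3.** *Assume (A1). Let $n\geq1$ and $H>0$ be such that $r:=4\kappa^2H^{-2^{-n}}\le1$. Then $\mu_n$ satisfies $\mathbf I(r,H)$, respectively $\mathbf P(r,H)$, where $\kappa$ is the corresponding constant of Lemma 2.*

*Proof.* Set $r_k:=4\kappa^2H^{-2^{-k}}$ for $0\le k\le n$, so that $r_{k+1}=2\kappa\sqrt{r_k}$. Since $r_n\le1$, backward induction gives $r_k\le r_{k+1}/4\le1$. Start from the Dirac mass with parameters $(r_0,0)$, and apply Lemma 2 successively with $s=1/r_0,\dots,1/r_{n-1}$. The final parameters are $r_n$ and $3\sum_{k<n}1/r_k\le4/r_0\le H$. ∎

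*Proof (Theorem 2).* Let $0<\mu_n(A)\le1/2$. Set $H:=\frac12\log(1/\mu_n(A))$ and $r:=4\kappa^2H^{-2^{-n}}$. If $r\le1$, Lemma 3 gives $\mu_n^+(A)\ge\mu_n(A)/r$. If $r>1$, Theorem 1 gives $\mu_n^+(A)\ge c\,\mu_n(A)/r$. Both bounds have the required form. ∎

*Proof (Theorem 3).* All norms and integrals refer to $\mu_n$.

We first recall the Poincaré inequality of [15], with the constants we need. By (3), $\mathbb E|F(x',Y)-F(x,Y)|^2\le q|x'-x|^2$. Arguing as for $v$ above, we get $|\nabla Kf|^2\le qK|\nabla f|^2$. The identity
$$\mathrm{Var}_{\mu_{k+1}}f=\mu_k(\mathrm{Var}_Kf)+\mathrm{Var}_{\mu_k}(Kf)$$
then shows that $\mu_n$ has Poincaré constant at most $C_P:=2L^2\gamma\sum_{k<n}q^k\le C$.

In particular $\mu_n$ satisfies $\mathbf P(\sqrt{C_P},0)$. We use this when $4\kappa^2H^{-2^{-n}}>1$, and Lemma 3 otherwise. This gives $\mathbf P(CH^{-2^{-n}},H)$ for every $H>0$. If $\mu_n(g\ne0)\le e^{-H}$, then $\|g\|_1\le e^{-H/2}\|g\|_2$. With $a:=2^{1-n}$ we deduce that
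$$\int g^2\le CH^{-a}\int|\nabla g|^2\qquad\text{if }H\ge1\text{ and }\mu_n(g\ne0)\le e^{-H}.\tag{7}$$

The rest is a standard slicing argument (compare [2]), which we include to keep $C$ independent of $a$. Let $f\ge0$ with $\|f\|_2=1$, and set $\varepsilon:=2-p$. By convexity of $t\mapsto t^{2/p}$,
$$1-\|f\|_p^2\le\int\Phi(f),\qquad\Phi(t):=t^2-1-\tfrac2p(t^p-1).$$
Since $\Phi(1)=0$ and $\Phi'(t)=2(t-t^{1-\varepsilon})$, we have
$$\Phi(t)\le4\varepsilon(t-1)^2\quad(0\le t\le4),\qquad\Phi(t)\le t^2\min(1,\varepsilon\log t)\le t^2(\varepsilon\log t)^a\quad(t\ge1).$$
As $\int(f-1)^2\le2\mathrm{Var}f$, the set $\{f\le4\}$ contributes at most $8\varepsilon C_P\int|\nabla f|^2$.

For $j\ge1$, apply (7) with $H=j$ to $g=\min((f-2^j)_+,2^j)$. This gives
$$\int_{\{2^{j+1}\le f<2^{j+2}\}}\Phi(f)\le48\,(\varepsilon j)^a\,4^j\mu_n(f\ge2^{j+1})\le C\varepsilon^a\int_{\{2^j\le f\le2^{j+1}\}}|\nabla f|^2 .$$
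Summing over $j$ and using $\varepsilon\le\varepsilon^a$ completes the proof. ∎

## 4 Optimality

Our examples are equations in $\mathbb R^2$ whose first coordinate is the time:
$$b=(1,b_0),\qquad\sigma(t,x)=\operatorname{diag}(0,\varsigma(t,x)),\qquad b_0\text{ constant}. \tag{8}$$
They start from the origin, so their laws at time $1$ have the form $\delta_1\otimes\nu$. We write $\mathcal C_b^\infty$ for the bounded smooth functions whose derivatives are all bounded. We fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Lemma 4.** *Let $\nu$ be a probability measure on $\mathbb R$ and $G(z):=\nu((z,\infty))$. Suppose that, for some $z$, $m>0$ and $H\ge1$,*
$$0<G(z)\le e^{-H},\qquad G(z)\le C_0\,G(z+1/m).$$
*Then some half-line $A$ satisfies $0<\nu(A)\le e^{-H}$ and $\nu^+(A)\le C_0m\,\nu(A)$. Moreover $\beta_\nu(2-1/H)\ge c/(C_0m^2)$, with $c>0$ universal.*

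*Proof.* Since $G$ is monotone, there is a point of differentiability $z'\in(z,z+1/m)$ with $|G'(z')|\le mG(z)\le C_0mG(z')$. Take $A=(z',\infty)$.

Next let $f(x):=\psi(m(x-z))$ and $p:=2-1/H$. Then $\int f^2d\nu\ge G(z)/C_0$ and $\int|f'|^2d\nu\le Cm^2G(z)$. Hölder's inequality gives $\|f\|_p^2\le G(z)^{2/p-1}\|f\|_2^2\le e^{-1/2}\|f\|_2^2$. ∎

### 4.1 The Euler Scheme

**Theorem 4.** *There is an equation of the form (8), with $b_0=0$ and $\varsigma\in\mathcal C_b^\infty$, having the following property for every $n\ge2$ and $\gamma=1/n$. There are half-planes $A_j$ with $0<\mu_n(A_j)\to0$ such that*
$$\mu_n^+(A_j)\le C_n\,\mu_n(A_j)\Big(\log\frac1{\mu_n(A_j)}\Big)^{2^{-n}},$$
*and*
$$\limsup_{p\to2}\ (2-p)^{-2^{1-n}}\beta_{\mu_n}(p)>0 .$$

*Remark 2.* Thus the logarithmic Sobolev inequality can fail from the second step on. We do not determine the best exponents for autonomous scalar equations.

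The second coordinate of the scheme is $\xi_{k+1}=\xi_k+\sqrt{2/n}\,\varsigma(k/n,\xi_k)Y_{k+1}$, with $\xi_0=0$. Set $G_k(z):=\mathbb P(\xi_k>z)$.

Call a smooth $\varsigma$ *admissible* if $\varsigma(0,0)=1$ and $0\le\varsigma(t,x)\le e^{-t^2}$ for $t\in[0,1]$. In that case $\mathbb E\,e^{\theta\xi_k}\le e^{\theta^2}$, so
$$G_k(z)\le e^{-z^2/4}\qquad(z\ge0,\ k\le n).\tag{9}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, with $\chi(0)=1$.

**Lemma 5.** *Let $n\ge2$, and let $\varsigma$ be admissible and vanish for $x\ge D$. For every large enough integer $m$ there are numbers $h_1,\dots,h_{n-1},z\ge R:=m^{2^{n-1}}$ such that the scheme with the admissible coefficient*
$$\tilde\varsigma(t,x):=\varsigma(t,x)+e^{-n}\sum_{k=1}^{n-1}\chi(nt-k)\,\psi(x-h_k)$$
*satisfies $0<G_n(z)\le C_nG_n(z+1/m)$. The constant $C_n$ depends only on $n$.*

*Proof.* Here $C$ denotes constants depending only on $n$, and we take $m$ so large that $R>D$. Set $\ell_k:=m^{2^{n-k}}$, so that $\ell_1=R$, $\ell_{k+1}^2=\ell_k$ and $\ell_n=m$. The function $G_k$ depends only on $h_1,\dots,h_{k-1}$. We choose $h_k\ge R$ inductively so that
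$$G_k(h_k+1)\ge e^{-C\ell_k}G_k(h_k),\qquad G_k(h_k)\ge e^{-nR^2/4-CR}.\tag{10}$$
Since $\xi_1$ has law $\mathcal N(0,2/n)$, we can take $h_1=R$.

Assume (10) for some $k\le n-1$. The function $\tilde\varsigma(k/n,\cdot)$ is at most $e^{-1/n^2}$ on $(-\infty,D]$, vanishes on $[D,h_k]$, and equals $e^{-n}$ on $[h_k+1,\infty)$. The first two facts and the second bound in (10) give, for large $m$,
$$G_{k+1}(h_k)\le G_k(h_k)+\exp\big(-n\,e^{2/n^2}(R-D)^2/4\big)\le2G_k(h_k).$$
The third fact gives
$$G_{k+1}(h_k+\ell_{k+1})\ge G_k(h_k+1)\,\mathbb P\big(\sqrt{2/n}\,e^{-n}Y>\ell_{k+1}\big)\ge e^{-C\ell_k}G_k(h_k).$$
Hence, on the interval $[h_k,h_k+\ell_{k+1}]$, the function $\log G_{k+1}$ stays above $-nR^2/4-CR$ and decreases by at most $C\ell_{k+1}^2$.

If $k+1<n$, cut this interval into $\ell_{k+1}$ unit intervals. On one of them the decrease is at most $C\ell_{k+1}$, and we take its left endpoint as $h_{k+1}$. This gives (10) at rank $k+1$.

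If $k+1=n$, cut it into $m^2$ intervals of length $1/m$. On one of them the decrease is at most $C$, and we take its left endpoint as $z$. ∎

*Proof (Theorem 4).* Let $(n_j)_{j\ge1}$ take each integer value $n\ge2$ infinitely often. Start from $\varsigma_0(t,x):=e^{-t^2}\chi(x)$ and $D_0:=1$.

Suppose that $\varsigma_{j-1}$ is admissible and vanishes for $x\ge D_{j-1}$. Apply Lemma 5 with $n=n_j$ and a large $m=m_j\ge j$. It provides a coefficient $\tilde\varsigma$, a point $z_j$ and a tail function $\tilde G_{n_j}$. Choose $D_j>z_j+2$ so large that
$$n_j\,e^{-(D_j-1)^2/4}\le\tfrac12\tilde G_{n_j}(z_j+1/m_j),$$
and set $\varsigma_j(t,x):=\tilde\varsigma(t,x)\,\psi(D_j-x)$.

The terms added at different stages have disjoint supports, and $\sup_n n^ie^{-n}<\infty$ for every $i$. Hence $\varsigma:=\lim_j\varsigma_j$ is admissible and belongs to $\mathcal C_b^\infty$.

The limit $\varsigma$ coincides on $\{x\le D_j-1\}$ with the coefficient $\tilde\varsigma$ of stage $j$, so the two schemes agree until they exceed $D_j-1$. By (9) and the choice of $D_j$, the scheme with coefficient $\varsigma$ and $n=n_j$ satisfies
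$$0<G_n(z_j)\le3C_n\,G_n(z_j+1/m_j),\qquad G_n(z_j)\le\exp\big(-m_j^{2^n}/4\big).$$
Lemma 4 with $H=m_j^{2^n}/4$ gives both assertions. ∎

### 4.2 The Diffusion Process

No gain over Cheeger's inequality survives in the limit. The mechanism already appears in the scalar equation
$$dX_t=-dt+\sqrt2\,\sin(X_t)\,dB_t .\tag{11}$$
For this equation, the term $\sigma'b/\sigma$ in the curvature criterion recalled in [15] equals $-\cot x$ and is unbounded below.

**Theorem 5.** *Let $\mu$ be the law at a time $t>0$ of the solution of (11), for any initial law whose support is unbounded above. There are half-lines $A_j$ such that*
$$0<\mu(A_j)\to0,\qquad\mu^+(A_j)\le C\mu(A_j),$$
*and $\inf_p\beta_\mu(p)>0$. The same conclusions hold, with half-planes, for the law at time $1$ of an equation of the form (8) with $\varsigma\in\mathcal C_b^\infty$, started from the origin.*

*Remark 3.* The last law satisfies $T_2$, by [5, Theorem 1.8]. The diffusions of this kind therefore separate $T_2$ from the logarithmic Sobolev inequality, and even from every Latała–Oleszkiewicz inequality with $a>0$. The first measure satisfying $T_2$ without a logarithmic Sobolev inequality was constructed in [4].

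*Proof.* Let $\mathbf L:=\sin^2x\,\partial_x^2-\partial_x$ and $\eta:=\min(1,t/4)$. We claim that
$$\mathbb P_x(X_t>\eta)\le C\,\mathbb P_x(X_t>2\eta)\qquad\text{for all }x\in\mathbb R,\tag{12}$$
and that the right-hand side is positive for $x>0$.

Since $\mathbf L(x_+^3)\le6x_+^3$, Gronwall's lemma shows that the process never leaves $(-\infty,0]$ once it is there. This settles the case $x\le0$.

The diffusion is nondegenerate on $(0,\pi)$, so $u\mapsto\mathbb P_\eta(X_u>2\eta)$ is positive for $u>0$. It is also lower semicontinuous. By the comparison theorem,
$$c_1:=\inf\{\mathbb P_y(X_u>2\eta):\ y\ge\eta,\ t/2\le u\le t\}>0 .$$
This settles the case $x\ge\eta$.

Now let $0<x<\eta$, and let $\tau$ be the exit time from $(0,\eta)$. It is finite because the drift equals $-1$. The scale function $S(x):=\int_0^xe^{-\cot y}dy$ satisfies $\mathbf LS=0$, so $\mathbb P_x(X_\tau=\eta)=S(x)/S(\eta)>0$. Moreover, on $(0,\eta]$,
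$$S(x)=\int_0^x\sin^2y\;S''(y)\,dy\le\sin^2x\;S'(x).$$
The function $w(x):=(\eta-x)S(x)$ thus satisfies $\mathbf Lw=S-2\sin^2x\,S'\le-S$. Consequently $w(X_u)+uS(X_u)$, stopped at $\tau$, is a nonnegative supermartingale. This gives $S(\eta)\,\mathbb E_x[\tau;X_\tau=\eta]\le\eta S(x)$, that is,
$$\mathbb E_x[\tau\,|\,X_\tau=\eta]\le\eta .$$
Given $X_\tau=\eta$, we therefore have $\tau\le2\eta\le t/2$ with probability at least $1/2$. By the strong Markov property,
$$\mathbb P_x(X_t>2\eta)\ge\frac{c_1}2\,\mathbb P_x(X_\tau=\eta)\ge\frac{c_1}2\,\mathbb P_x(X_t>\eta),$$
and (12) is proved.

By periodicity, (12) also holds at the levels $2\pi j+\eta$ and $2\pi j+2\eta$. Integrating over the initial law, we see that the tail function of $\mu$ satisfies
$$0<G(2\pi j+\eta)\le C\,G(2\pi j+2\eta)\qquad\text{for all }j\in\mathbb N.$$
Lemma 4 then applies with $m=1/\eta$ and any $H\ge1$, provided $j$ is large.

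For the last assertion, take $b_0=-1$ and $\varsigma(t,x):=1-\psi(4t-1)+\psi(4t-1)\sin x$. The second coordinate is Gaussian at time $1/4$. Since the coefficients are bounded, its law at time $1/2$ is still unbounded above. From then on it solves (11). ∎

### 4.3 The Role Of Second Derivatives

Unlike the Poincaré inequality, Theorem 1 does not follow from (A1) alone.

**Proposition 1.** *There are universal constants $L,c,C>0$ with the following property. For every even $n$ there is a smooth equation of the form (8), with $b_0=0$ and satisfying (A1), such that for $\gamma=1/n$ the half-plane $A=\{x>0\}$ has $\mu_n(A)=1/2$ and $\mu_n^+(A)\le Ce^{-c\sqrt n}$.*

*Proof.* Let $\varphi$ be an even, smooth, $1$-Lipschitz function with values in $[1/2,1]$, and let $0<\varepsilon_k\le1/n$. Set
$$\varsigma(k/n,x):=\tfrac12-\tfrac kn\quad(0\le k<n/2),\qquad\varsigma(k/n,x):=\varepsilon_k\varphi(x/\varepsilon_k)\quad(n/2\le k<n).$$
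Interpolate between consecutive times with the weight $\psi(nt-k)$, and keep $\varsigma$ constant in $t$ outside $[0,1-1/n]$. Consecutive values differ by at most $1/n$, so (A1) holds with a universal $L$.

The variable $\xi_{n/2}$ is centered Gaussian with variance at least $1/12$. For $k\ge n/2$, the density $\rho_k$ of $\xi_k$ is even, positive, bounded and continuous. Let $g$ be the density of $\mathcal N(0,2\gamma)$. By dominated convergence, as $\varepsilon_k\to0$,
$$\rho_{k+1}(0)=\int\rho_k(\varepsilon_kx)\,g\Big(\frac x{\varphi(x)}\Big)\frac{dx}{\varphi(x)}\longrightarrow J(\varphi)\,\rho_k(0),\qquad J(\varphi):=\int g\Big(\frac x{\varphi(x)}\Big)\frac{dx}{\varphi(x)}.$$
For $\varphi_0(x):=\max(1-|x|,1/2)$, the substitution $u=x/\varphi_0(x)$ gives
$$J(\varphi_0)=1-\int_{-1}^1\frac{|u|}{1+|u|}\,g(u)\,du\le1-3c'\sqrt\gamma$$
with $c'>0$ universal. Take for $\varphi$ a mollification of $\varphi_0$ with $J(\varphi)\le1-2c'\sqrt\gamma$. Then choose the $\varepsilon_k$ successively so that $\rho_{k+1}(0)\le(1-c'\sqrt\gamma)\rho_k(0)$. We obtain $\mu_n^+(A)=\rho_n(0)\le Ce^{-c'\sqrt n/2}$. ∎

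## 5 Application To Monte Carlo Simulations Of Quantiles

Error estimates for simulated quantiles involve a lower bound on a density, and are usually obtained under a nondegeneracy condition (see Talay and Zheng [17]). For the statistical error, Theorem 1 supplies the lower bound without any such condition.

Let $f$ be a $1$-Lipschitz function on $\mathbb R^d$. Denote by $Q$ the quantile function of $f(X_n^\gamma)$, and by $Q_N$ the empirical quantile function of $N$ independent copies.

**Proposition 2.** *Assume (A1), (A2), and (F) or (D), and let $c$ be the constant of Theorem 1. For $\alpha\in(0,1)$, $\bar\alpha:=\min(\alpha,1-\alpha)$ and $0<r\le1/c$,*
$$\mathbb P\big(|Q_N(\alpha)-Q(\alpha)|>r\big)\le2\exp\big(-c^2\,\bar\alpha\,Nr^2/16\big).$$

*Proof.* Let $G$ be the tail function of $f(X_n^\gamma)$. Theorem 1, applied to the sets $\{f>z\}$ and $\{f\le z\}$, gives $-G'\ge c\min(G,1-G)$ almost everywhere. Set $\delta:=c\,\bar\alpha r/2\le\bar\alpha/2$. Between $Q(\alpha-\delta)$ and $Q(\alpha+\delta)$ we have $-G'\ge c\,\bar\alpha/2$ almost everywhere. Hence $|Q(\alpha\pm\delta)-Q(\alpha)|\le r$.

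Write the sample as $Q(U_1),\dots,Q(U_N)$, with independent uniform variables $U_i$. Then $Q_N(\alpha)\in[Q(\alpha-\delta),Q(\alpha+\delta)]$, unless the empirical distribution function of the $U_i$ exceeds its mean by at least $\delta$ at $\alpha-\delta$, or falls below it by at least $\delta$ at $\alpha+\delta$. By Bernstein's inequality, each of these events has probability at most $e^{-N\delta^2/(4\bar\alpha)}$. ∎

The bound is uniform in the step size and in the starting point. In regime (D) it is also uniform in time.
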